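\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}

\begin{document}

\title{Minimum Weight Perfect Matching\\ via Logarithmically Many Blossom Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The perfect matching polytope cannot be described by a Linear Program (LP) of polynomial size, but one can optimize over it by solving a sequence of small LPs. The Blossom-LP algorithm of Ahn, Park, Chertkov and Shin does so with $O(n^2)$ LPs on an $n$-vertex graph, and the cutting-plane method of Chandrasekaran, V\'egh and Vempala with $O(n\log n)$. We present an algorithm, called Anchor-LP, that needs only $O(\log(nW))$ LPs for integer weights bounded by $W$, with ties broken at random. Each LP is a compact formulation of Edmonds' LP restricted to a subset of the blossom inequalities, and the subset is chosen without looking at the weights. For polynomially bounded weights the saving is exponential: both earlier algorithms need $\Omega(n)$ iterations already for weights in $\{0,1\}$. The proof shows that, at any point of the polytope, all blossom inequalities with slack below $1/7$ can be enforced together by $O(n\log n)$ unit flows in contracted graphs. The algorithm can also be carried out with $O(\log(nW))$ runs of convex Belief Propagation, each ending after a number of updates polynomial in $n$ and $W$.
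\end{abstract}

\section{Introduction}

Belief Propagation (BP) searches for a most likely assignment of a Graphical Model (GM) by passing local messages, and its guarantees on loopy models are closely tied to Linear Programming (LP). For matching problems, max-product BP is correct when the natural LP relaxation has a unique optimum and this optimum is integral \cite{BSS,BBCZ,PS}. On non-bipartite graphs, integrality requires the blossom inequalities of Edmonds \cite{Edm}. There are exponentially many of them, and auxiliary variables do not bring the description below exponential size \cite{Rot}.

One therefore solves several small LPs in turn, using each solution to decide which blossoms the next LP should account for. Chandrasekaran, V\'egh and Vempala \cite{CVV} gave a cutting-plane method that takes $O(n\log n)$ iterations on a graph with $n$ vertices and $m$ edges. Ahn, Park, Chertkov and Shin \cite{APCS} introduced Blossom-LP, which takes $O(n^2)$ iterations but whose LPs are simple enough for BP. Another line of work uses LPs with auxiliary variables. Barahona \cite{Bar} reduced matching to $O(m^2\log n)$ LPs of polynomial size. Ventura and Eisenbrand \cite{VE} found a compact formulation of the blossom inequalities that are tight at a given matching, from which a bound of $n/2$ LPs follows. All these bounds are at least linear in $n$. Must the number of relaxations grow polynomially with the graph? We show that logarithmic growth is enough.

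\paragraph{Contribution.}
Our algorithm, Anchor-LP, finds a minimum weight perfect matching after
\[
O(\log(nW))
\]
iterations, where $W$ bounds the integer weights (Theorem~\ref{thm:main}). As in \cite{APCS}, ties are broken by random noise. An iteration solves one LP with $O(mn\log n)$ variables and constraints. This LP is equivalent to Edmonds' LP with a subset of the blossom inequalities, and the weights enter the iteration only as its objective. For $W=n^{O(1)}$, the number of LPs drops from the $O(n^2)$ of \cite{APCS} to $O(\log n)$, and the bound on their total size drops from $O(mn^2)$ to $O(mn\log^2n)$. No better analysis of \cite{APCS} or \cite{CVV} can match the iteration count, since both algorithms need $\Omega(n)$ iterations on some graphs with weights in $\{0,1\}$ (Proposition~\ref{prop:lower}).

The algorithm stores a single point of the perfect matching polytope, which we call the anchor. It imposes all blossom inequalities that are nearly tight at the anchor and solves the resulting LP. The solution may lie outside the polytope. However, the omitted inequalities have so much slack that the anchor can move one eighth of the way towards it and remain inside. The excess cost of the anchor thus decays geometrically, and once it is small, the LP solution is the optimal matching itself. The difficulty is that exponentially many inequalities can be nearly tight. We prove that $O(n\log n)$ unit flows enforce all of them, and that these flows can be set up from minimum cuts and minimum spanning trees (Lemma~\ref{lem:cover}). The argument tolerates inexact LP solutions, which leads to a message-passing version, Anchor-BP, with $O(\log(nW))$ runs of convex BP (Corollary~\ref{cor:bp}).

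The closest earlier result is that of Ventura and Eisenbrand \cite{VE}, revisited by Walter and Weltge \cite{WW}. Enforcing a family of odd cuts through one source--sink problem comes from their work. They treat inequalities that are exactly tight, whereas a step of constant length requires all those within a constant of being tight. Moving a feasible point towards the optimum of a relaxation is the in-out scheme of Ben-Ameur and Neto \cite{BN}. Our proof also uses the parity argument of Padberg and Rao \cite{PR}, Karger's idea of finding trees that cross small cuts at most twice \cite{Kar}, and the comparison of spanning trees with cut relaxations from \cite{GB,GW}. The convex BP update is known as well \cite{WYM,MJG}.

Since matching is solvable in polynomial time, the number of LPs is of interest only when the LPs and their construction are restricted. Starting from a matching algorithm, one can build small LPs that simulate it \cite{ABTW}, and even two fixed LPs whose optimal values differ by the matching optimum \cite{KKT}. Those LPs are not relaxations of Edmonds' LP, while ours are, and no matching algorithm is used to build them. Our result also has costs. Each LP is larger than those of \cite{APCS}, and we solve it by a convex variant of sum-product BP, not by plain max-product. We do not improve the sequential running time of matching. Finally, when $\log W$ exceeds a constant multiple of $n$, the bound $n/2$ is the better one (Proposition~\ref{prop:linear}).

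\paragraph{Organization.}
Section~\ref{sec:pre} collects what we need about matchings and BP. Section~\ref{sec:main} presents the algorithms and their guarantees, and Section~\ref{sec:proof} proves the main theorem. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Minimum weight perfect matching}

The input is a simple graph $G=(V,E)$ with $n$ vertices and $m$ edges that has a perfect matching, together with integer weights $|w_e|\le W$, where $W\ge1$. Adding $W$ to all weights preserves the optimal matchings, so we take $w\ge0$. Let $\delta(S)$ be the set of edges with exactly one end in $S\subseteq V$; these edges \emph{cross} $S$. For an edge set $M$, let $\chi^M$ be its incidence vector and $x(M)=\sum_{e\in M}x_e$. A vertex set is odd or even according to its size. Given a family $\mathcal L$ of odd sets, consider
\begin{equation}\label{lp:edmonds}
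\begin{split}
\text{minimize}\quad& w\cdot z\\
\text{subject to}\quad& z(\delta(v))=1\quad\forall v\in V,\qquad z(\delta(S))\ge1\quad\forall S\in\mathcal L,\qquad z\ge0 .
\end{split}
\end{equation}
The constraints indexed by $\mathcal L$ are the blossom inequalities. Let $P$ be the feasible region when $\mathcal L$ contains all odd sets, and let
\[
Q=\{x\in\mathbb R^E_{\ge0}: x(\delta(S))\ge1\text{ for all odd }S\}\supseteq P .
\]
A \emph{$V$-join} is an edge set in which every vertex has odd degree. We use two classical theorems, both valid with parallel edges. The polytope $P$ is the convex hull of the perfect matchings \cite{Edm}. Every point of $Q$ is a convex combination of $V$-joins plus a non-negative vector \cite{EJ}.

\subsection{Background on convex Belief Propagation}

Consider a GM on binary variables $\xi=[\xi_i]$,
\[
\Pr[\xi]\ \propto\ \prod_i e^{\theta_i\xi_i}\prod_{\alpha\in F}\psi_\alpha(\xi_\alpha),
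\]
where each factor $\psi_\alpha$ is a positive function of a set $\alpha$ of variables. We assume that $F_i=\{\alpha\in F:i\in\alpha\}$ is non-empty for every $i$. Variable $i$ sends a real message $\lambda_{i\to\alpha}$ to each $\alpha\in F_i$, initially $\theta_i/|F_i|$. These messages define the factor beliefs
\[
b_\alpha(\xi_\alpha)=\frac1{Z_\alpha}\,\psi_\alpha(\xi_\alpha)\exp\Big(\sum_{i\in\alpha}\lambda_{i\to\alpha}\xi_i\Big),
\]
where $Z_\alpha$ is the normalizing constant. Let $p_{\alpha i}$ be the probability of $\xi_i=1$ under $b_\alpha$. Factor $\alpha$ replies with the usual sum-product message in logarithmic form,
\[
\mu_{\alpha\to i}=\log\frac{\sum_{\xi_\alpha:\xi_i=1}\psi_\alpha(\xi_\alpha)\exp\big(\sum_{j\in\alpha\setminus i}\lambda_{j\to\alpha}\xi_j\big)}{\sum_{\xi_\alpha:\xi_i=0}\psi_\alpha(\xi_\alpha)\exp\big(\sum_{j\in\alpha\setminus i}\lambda_{j\to\alpha}\xi_j\big)} .
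\]
An \emph{update} of variable $i$ sets
\begin{equation}\label{eq:update}
\lambda_{i\to\alpha}\leftarrow\frac1{|F_i|}\Big(\theta_i+\sum_{\alpha'\in F_i}\mu_{\alpha'\to i}\Big)-\mu_{\alpha\to i}\qquad\forall\alpha\in F_i .
\end{equation}
Without the coefficient $1/|F_i|$ this would be ordinary sum-product BP. \emph{Convex BP with tolerance $\eta$} repeatedly updates any variable $i$ for which two of the numbers $p_{\alpha i}$, $\alpha\in F_i$, differ by more than $\eta$. When there is none, it outputs $p=[p_i]$, where $p_i=p_{\alpha i}$ for an arbitrary $\alpha\in F_i$. In statements about BP we assume exact real arithmetic, including $\exp$ and $\log$.

\subsection{Convex Belief Propagation for linear programming}

Let $\Gamma\ge1$. Take costs $c_i\in[0,\Gamma]$ and inequalities $a_\alpha\cdot\xi_\alpha\le r_\alpha$, $\alpha\in F$, with coefficients $\pm1$. For $\xi$ in the unit cube, define the violations and the penalized cost by
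\[
h_\alpha(\xi_\alpha)=\max\{0,\,a_\alpha\cdot\xi_\alpha-r_\alpha\},\qquad H(\xi)=c\cdot\xi+\Gamma\sum_{\alpha\in F}h_\alpha(\xi_\alpha).
\]
Put $N=\sum_\alpha|\alpha|$ and $\beta=8N$, and consider the GM with
\begin{equation}\label{eq:gm}
\theta_i=-\beta c_i,\qquad \psi_\alpha=e^{-\beta\Gamma h_\alpha}.
\end{equation}
Each factor depends only on a signed count, so dynamic programming computes a message $\mu_{\alpha\to i}$ in $O(|\alpha|^2)$ operations. The following guarantee is of the kind obtained in \cite{MJG}. Appendix~\ref{app:bp} proves the form that we need.

\begin{lemma}\label{lem:bp}
Let $\xi^*$ be a binary vector with $H(\xi^*)\le\Gamma$. On GM \eqref{eq:gm}, convex BP with tolerance $\eta=1/(32\Gamma N)$ stops after $O(N^3\Gamma^3)$ updates, and its output satisfies $H(p)\le H(\xi^*)+\frac14$.
\end{lemma}

\section{Main result: anchored blossom relaxations}\label{sec:main}

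Section~\ref{sec:lp} gives the algorithm with an exact LP solver, and Section~\ref{sec:bp} replaces the solver by BP.

\subsection{Anchor-LP algorithm}\label{sec:lp}

We prepare the instance in two steps. First, replace $w_e$ by $n^2m\,w_e+\nu_e$, where the $\nu_e$ are independent and uniform in $\{1,\dots,nm\}$. The noise on a matching totals less than $n^2m$, so a new optimum is also an old one. By the isolation lemma \cite{MVV}, the new optimum is unique with probability at least $1-1/n$. Second, pair up the vertices arbitrarily and join each pair by a new edge of weight $1+\frac n2\max_e w_e$. The new edges form a perfect matching $M_0$, and no optimal matching uses any of them. From now on $G$, $E$, $w$, $P$ and $Q$ refer to the prepared instance, and $M^*$ is an optimal matching. With $\Lambda=w(M_0)$ we have
\[
|E|\le 2m,\qquad 0\le w(M^*)<\Lambda\le n^{O(1)}W .
\]

Our LPs are built on graphs in which all but two of the contracted sets are even.

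\begin{definition}
A \emph{dipole} is a partition $\Pi$ of $V$ with exactly two odd parts, denoted $s(\Pi)$ and $t(\Pi)$. It \emph{covers} every odd set that is a union of its parts.
\end{definition}

Let $G/\Pi$ be the digraph whose nodes are the parts of $\Pi$, with two opposite arcs for each edge joining different parts. Write $e(a)$ for the edge behind arc $a$. For a family $\mathcal D$ of dipoles, we solve
\begin{equation}\label{lp:anchor}
\text{minimize}\quad w\cdot z\qquad\text{subject to}\qquad z(\delta(v))=1\quad\forall v\in V,\qquad z\ge0,\quad f\ge0,
\end{equation}
together with the following constraints for every $\Pi\in\mathcal D$:
\begin{equation}\label{eq:flow}
\begin{aligned}
f^\Pi_a&\le z_{e(a)}&&\text{for every arc $a$ of }G/\Pi,\\
\sum_{a\text{ leaving }U}f^\Pi_a-\sum_{a\text{ entering }U}f^\Pi_a&\ge\mathbf 1[U=s(\Pi)]&&\text{for every part }U\ne t(\Pi).
\end{aligned}
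\end{equation}
We refer to the whole program as LP \eqref{lp:anchor}.

The family $\mathcal D$ is determined by the \emph{anchor} $x$, initially $\chi^{M_0}$, through the following objects.
\begin{itemize}
\item[$\circ$] Put $d(S)=x(\delta(S))$. A set $S\subseteq V$ of either parity is \emph{light} if $d(S)<8/7$.
\item[$\circ$] Put $\kappa(u,v)=\min\{d(S):u\in S,\ v\notin S\}$ and $\kappa(u,u)=\infty$. For every threshold $\gamma$, the relation $\kappa(u,v)\ge\gamma$ is an equivalence. Its classes are called \emph{cells} for $\gamma=1$ and \emph{clusters} for $\gamma=6/7$. Each cluster is a union of cells.
\item[$\circ$] A \emph{trace} on a cluster $C$ is a non-empty proper subset of $C$ of the form $S\cap C$ with $S$ light.
\end{itemize}

\medskip
\noindent{\bf Anchor-LP algorithm}
\smallskip\hrule

\paragraph{A. Choosing the contracted graphs.}
Set $\mathcal D=\emptyset$. For each cluster $C$, let $\mathcal B$ be the family of all traces on $C$, and repeat the following while $\mathcal B\neq\emptyset$.
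\begin{itemize}
\item[(i)] Give each pair $u,v\in C$ a length $\rho(u,v)$, the number of members of $\mathcal B$ containing exactly one of $u,v$. Find a minimum spanning tree $T$ of the complete graph on $C$.
\item[(ii)] Let $J$ be the set of edges of $T$ whose removal leaves two odd components. For each $g\in J$, add to $\mathcal D$ the partition formed by the components of $(C,J\setminus\{g\})$ and the cells outside $C$.
\item[(iii)] Delete from $\mathcal B$ every member crossed by at most two edges of $T$.
\end{itemize}

\paragraph{B. Solving the LP and moving the anchor.}
Find a basic optimal solution $(z,f)$ of LP \eqref{lp:anchor}. If $z$ is integral, go to Step {\bf C}. Otherwise set
\begin{equation}\label{eq:step}
x\leftarrow\tfrac78x+\tfrac18z
\end{equation}
and return to Step {\bf A}.

\paragraph{C. Termination.}
Output $\{e:z_e=1\}$.
\medskip\hrule\medskip

Our main theorem bounds the number of iterations. Its proof occupies Section~\ref{sec:proof}.

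\begin{theorem}\label{thm:main}
With probability at least $1-1/n$, Anchor-LP outputs a minimum weight perfect matching in $O(\log(nW))$ iterations, and it never outputs anything else. Each iteration solves one LP with $O(mn\log n)$ variables and constraints, which is equivalent to LP \eqref{lp:edmonds} for some $\mathcal L$ and is constructed from the anchor in polynomial time.
\end{theorem}

The noise serves only to make the optimum unique. If the input already has a unique optimum, the noise can be omitted and the bound holds deterministically. In general, restarting with fresh noise whenever the bound is exceeded gives $O(\log(nW))$ iterations in expectation.

Three further statements, proved in Appendix~\ref{app:props}, put the theorem in context. The first applies to Blossom-LP and to the algorithm of \cite{CVV}. Both add pairwise disjoint blossoms in an iteration, and both finish with a matching that is optimal for LP \eqref{lp:edmonds} with their final family.

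\begin{proposition}\label{prop:lower}
For every even $n\ge6$ there is an $n$-vertex instance with weights in $\{0,1\}$ such that the following holds. If $\mathcal L$ starts empty and the sets added to it in any one iteration are pairwise disjoint, then at least $n/4-1$ iterations pass before LP \eqref{lp:edmonds} has an integral optimum. This remains true under any non-negative perturbation of the weights that adds less than $1$ to the cost of each fractional perfect matching.
\end{proposition}

The second trades LP size for iterations. For $W=n^{O(1)}$ and $k=\lceil n^\varepsilon\rceil$, it gives $O(1/\varepsilon)$ LPs of size $\exp(O(n^\varepsilon\log n))$, whereas a single exact formulation for the complete graph has size $2^{\Omega(n)}$ \cite{Rot}. Unlike Step {\bf A}, its construction decomposes the anchor into matchings.

\begin{proposition}\label{prop:tradeoff}
Let $2\le k\le n$ be an integer.
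\begin{itemize}
\item[(a)] With a different family of $n^{O(k)}$ dipoles in Step {\bf A} and the update $x\leftarrow\frac1kx+(1-\frac1k)z$, the number of iterations in Theorem~\ref{thm:main} becomes $O(\log(nW)/\log k)$.
\item[(b)] Let $G$ be complete and $x$ a vertex of $P$. If a polyhedron $R\supseteq P$ satisfies $\frac1kx+(1-\frac1k)R\subseteq P$, then every extended formulation of $R$ has $2^{\Omega(k)}$ inequalities.
\end{itemize}
\end{proposition}

The third is a direct consequence of the formulation in \cite{VE}, and we do not claim it as new. Together with Theorem~\ref{thm:main}, it gives $O(\min\{n,\log(nW)\})$ LPs for every input.

\begin{proposition}\label{prop:linear}
For every $W$, a minimum weight perfect matching can be found by solving $n/2$ LPs of the form \eqref{lp:anchor} on subgraphs of $G$, each with at most $n/2$ dipoles.
\end{proposition}

\subsection{Anchor-BP algorithm}\label{sec:bp}

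After finitely many updates, BP satisfies the constraints only approximately. We therefore drop the degree equations and keep the anchor in $Q$, where a violation can be repaired by adding a multiple of $\chi^{M_0}$. To make the cheapest $V$-join a matching, we use the costs $c_e=w_e+\Lambda$. Let $\Gamma=c(M_0)$, and note that $c_e\le\Gamma$ for all $e$.

Anchor-BP starts from $x=\chi^{M_0}$ and performs the following iteration $\lceil\log_{8/7}(8\Gamma)\rceil$ times.
\begin{itemize}
\item[1.] Compute $\mathcal D$ by Step {\bf A}.
\item[2.] Form GM \eqref{eq:gm} with a binary variable $z_e$ of cost $c_e$ for each edge, a binary variable $f^\Pi_a$ of cost $0$ for each arc of each $G/\Pi$, and a factor for each inequality in \eqref{eq:flow}. Variables that occur in no factor are fixed to $0$. Run convex BP as in Lemma~\ref{lem:bp}.
\item[3.] Let $p$ be the output, $p_E$ its restriction to the edge variables, and $h=\sum_\alpha h_\alpha(p)$ its total violation. Apply \eqref{eq:step} with $z=p_E+h\chi^{M_0}$.
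\end{itemize}
At the end it outputs $\{e:x_e>1/2\}$. The next statement is proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:bp}
With probability at least $1-1/n$, Anchor-BP outputs a minimum weight perfect matching. It makes $O(\log(nW))$ runs of convex BP, and each run stops after $n^{O(1)}W^3$ updates.
\end{corollary}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We begin with correctness.

\begin{lemma}\label{lem:correct}
For any family $\mathcal D$ of dipoles, the projection of the feasible region of LP \eqref{lp:anchor} onto $z$ is the feasible region of LP \eqref{lp:edmonds}, where $\mathcal L$ is the family of sets covered by a member of $\mathcal D$. In particular, an optimal $z$ satisfies $w\cdot z\le w(M^*)$, and if it is integral, it is a minimum weight perfect matching.
\end{lemma}

\begin{proof}
A union of parts of $\Pi$ is odd exactly when it contains one of $s(\Pi),t(\Pi)$ and not the other. Up to complementation, the covered sets are thus the $s(\Pi)$--$t(\Pi)$ cuts of $G/\Pi$. If all of them have $z$-capacity at least $1$, the max-flow min-cut theorem gives a solution of \eqref{eq:flow}. Conversely, let $S\supseteq s(\Pi)$ be covered. Summing the second line of \eqref{eq:flow} over the parts in $S$ shows that the arcs leaving $S$ carry at least one unit. The first line then gives $z(\delta(S))\ge1$. The remaining assertions hold because the projection contains $P$ and its integral points are perfect matchings.
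\end{proof}

The main step is to show that the dipoles of Step {\bf A} miss no light odd set.

\begin{lemma}\label{lem:cover}
Let $x\in Q$. Step {\bf A} produces $O(n\log n)$ partitions, all of them dipoles, and every light odd set is covered by one of them. The step runs in polynomial time, using $O(n^3)$ minimum cut computations.
\end{lemma}

\begin{proof}
Say that $S$ \emph{splits} $K$ if $K\cap S$ and $K\setminus S$ are both non-empty. We use three claims, whose proofs are in Appendix~\ref{app:claims}.

\begin{claim}\label{claim:even}
Every cell is even, and hence so is every cluster.
\end{claim}

\begin{claim}\label{claim:one}
All cells split by a given light set lie in the same cluster.
\end{claim}

\begin{claim}\label{claim:tree}
Let $\mathcal B$ be a non-empty family of traces on a cluster $C$, and let $T$ be the tree found in Step {\bf A}(i). More than $|\mathcal B|/6$ members of $\mathcal B$ are crossed by at most two edges of $T$.
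\end{claim}

\emph{Size.} A subset of $C$ is determined, up to complementation, by the edges of $T$ that cross it. So exactly $|C|(|C|-1)$ subsets are crossed by one or two edges. By Claim~\ref{claim:tree}, applied to the family of all traces, there are fewer than $6|C|^2$ traces on $C$ (compare \cite{HW}). Each pass through (i)--(iii) deletes more than a sixth of the remaining ones. There are therefore $O(\log n)$ passes for $C$, each adding fewer than $|C|$ partitions. Summing over the clusters gives $|\mathcal D|=O(n\log n)$.

\emph{Time.} Cells and clusters are found with $O(n^2)$ minimum cuts. To list the traces on $C$, decide for its vertices one at a time whether they are inside or outside. Keep a partial assignment only if some light set agrees with it, which one minimum cut computation decides. Every kept assignment extends to a trace, to $\emptyset$ or to $C$. Hence each level of the search has $O(|C|^2)$ nodes, and $O(|C|^3)$ computations suffice. Steps (i)--(iii) take polynomial time.

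\emph{The partitions are dipoles.} Fix a pass, with its tree $T$ and set $J$. By Claim~\ref{claim:even}, $|C|$ is even. The branches of $T$ at a vertex have $|C|-1$ vertices in total, so an odd number of them are odd. Thus every vertex of $C$ has odd degree in $J$. Summing degrees gives
\begin{equation}\label{eq:parity}
|A|\equiv|\{g\in J: g\text{ crosses }A\}|\pmod 2\qquad\forall A\subseteq C .
\end{equation}
As $J$ is a forest, exactly two components of $(C,J\setminus\{g\})$ are crossed by $g$, and no component is crossed by another edge of $J$. By \eqref{eq:parity}, these two components are odd and the others are even. The cells outside $C$ are even as well.

\emph{Covering.} Let $S$ be light and odd. Since cells are even, $S$ splits a cell. Let $C$ be the cluster containing that cell. By Claim~\ref{claim:one}, $S\setminus C$ is a union of cells. Hence $A=S\cap C$ is odd, and it is a trace on $C$. Consider the pass in which $A$ is deleted. At most two edges of $T$ cross $A$, so by \eqref{eq:parity} exactly one edge $g\in J$ does. Then $A$ is a union of components of $(C,J\setminus\{g\})$, and the dipole added for $g$ covers $S$.
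\end{proof}

Next we show that the anchor stays feasible and approaches the optimum. Let $x^t$ be the anchor after $t$ updates, and let $\Delta_t=w\cdot x^t-w(M^*)$.

\begin{lemma}\label{lem:step}
If $x\in Q$ and $z\ge0$ satisfies $z(\delta(S))\ge1$ for every odd set $S$ that is light for $x$, then $\frac78x+\frac18z\in Q$. Consequently, Anchor-LP maintains $x^t\in P$ and $\Delta_t\le(7/8)^t\Lambda$.
\end{lemma}

\begin{proof}
Let $S$ be odd. If $S$ is light, both $x$ and $z$ satisfy its inequality. If it is not, then $\frac78x(\delta(S))\ge1$ already. This proves the first assertion.

We have $x^0\in P$ and $\Delta_0\le\Lambda$. Suppose $x^t\in P$. By Lemmas~\ref{lem:correct} and~\ref{lem:cover}, the first assertion applies to the next LP solution $z$, so $x^{t+1}\in Q$. Both $x^t$ and $z$ satisfy the degree equations, so $x^{t+1}\in P$. Finally, $w\cdot z\le w(M^*)$ gives $\Delta_{t+1}\le\frac78\Delta_t$.
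\end{proof}

It remains to see that a good anchor makes the LP exact.

\begin{lemma}\label{lem:exact}
Suppose that $M^*$ is the unique optimal matching, that $x\in P$, and that $w\cdot x-w(M^*)\le1/(4n)$. If $\mathcal D$ covers all light odd sets, then every optimal solution of LP \eqref{lp:anchor} has $z=\chi^{M^*}$.
\end{lemma}

\begin{proof}
Write $x$ as a convex combination of perfect matchings, and let $\sigma$ be the total coefficient of those other than $M^*$. Each of them costs at least $w(M^*)+1$, so $\sigma\le1/(4n)$. If exactly one edge of $M^*$ crosses an odd set $S$, then
\[
x(\delta(S))\le1+\sigma\cdot\frac n2\le\frac98<\frac87 .
\]
Thus the LP enforces every blossom inequality that is tight at $\chi^{M^*}$.

Let $z\ne\chi^{M^*}$ be feasible, and put $y=\chi^{M^*}+\varepsilon(z-\chi^{M^*})$ for a small $\varepsilon>0$. By convexity, $y$ satisfies non-negativity, the degree equations and the blossom inequalities tight at $\chi^{M^*}$. It satisfies the other blossom inequalities because $\varepsilon$ is small. So $y\in P\setminus\{\chi^{M^*}\}$, which gives $w\cdot y>w(M^*)$ and hence $w\cdot z>w(M^*)$.
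\end{proof}

The optimum is unique with probability at least $1-1/n$. In that case, Lemmas~\ref{lem:cover}, \ref{lem:step} and~\ref{lem:exact} show that the algorithm stops after at most
\[
\lceil\log_{8/7}(4n\Lambda)\rceil+1=O(\log(nW))
\]
iterations. Any output is optimal by Lemma~\ref{lem:correct}. Each of the $O(n\log n)$ dipoles contributes $O(m)$ variables and constraints. The constraints have coefficients and right-hand sides in $\{0,\pm1\}$ whatever the anchor is, so basic solutions have polynomial encoding length. Hence the encoding length of $x^t$ is polynomial in $n$ and $t$. Theorem~\ref{thm:main} follows. \qed

\section{Conclusion}

The perfect matching polytope has no small description, but the blossom inequalities that are nearly tight at any one of its points can be enforced by a small LP. This makes logarithmically many relaxations, or runs of convex BP, sufficient for exact optimization. We leave two questions open. Is there a bound that is sublinear in $n$ and independent of $W$, for polynomial-size relaxations chosen without access to the weights? Can a polylogarithmic bound be reached with such relaxations of nearly linear size?

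\begin{thebibliography}{99}\small
\bibitem{APCS} S. Ahn, S. Park, M. Chertkov and J. Shin. Minimum weight perfect matching via blossom belief propagation. NIPS, 2015. arXiv:1509.06849.
\bibitem{ABTW} D. Avis, D. Bremner, H. R. Tiwary and O. Watanabe. Polynomial size linear programs for problems in P. arXiv:1408.0807.
\bibitem{Bar} F. Barahona. Reducing matching to polynomial size linear programming. \emph{SIAM J. Optim.} 3, 1993.
\bibitem{BBCZ} M. Bayati, C. Borgs, J. Chayes and R. Zecchina. Belief propagation for weighted $b$-matchings on arbitrary graphs and its relation to linear programs with integer solutions. \emph{SIAM J. Discrete Math.} 25, 2011.
\bibitem{BSS} M. Bayati, D. Shah and M. Sharma. Max-product for maximum weight matching: convergence, correctness, and LP duality. \emph{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem{BN} W. Ben-Ameur and J. Neto. Acceleration of cutting-plane and column generation algorithms: applications to network design. \emph{Networks} 49, 2007.
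\bibitem{BP} G. Braun and S. Pokutta. The matching problem has no fully-polynomial size linear programming relaxation schemes. arXiv:1403.6710.
\bibitem{CVV} K. Chandrasekaran, L. A. V\'egh and S. S. Vempala. The cutting plane method is polynomial for perfect matchings. \emph{Math. Oper. Res.} 41, 2016.
\bibitem{Edm} J. Edmonds. Maximum matching and a polyhedron with $0,1$-vertices. \emph{J. Res. Nat. Bur. Standards} 69B, 1965.
\bibitem{EJ} J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. \emph{Math. Program.} 5, 1973.
\bibitem{GB} M. X. Goemans and D. J. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. \emph{Math. Program.} 60, 1993.
\bibitem{GW} M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. \emph{SIAM J. Comput.} 24, 1995.
\bibitem{GH} R. E. Gomory and T. C. Hu. Multi-terminal network flows. \emph{J. SIAM} 9, 1961.
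\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HW} M. Henzinger and D. P. Williamson. On the number of small cuts in a graph. \emph{Inform. Process. Lett.} 59, 1996.
\bibitem{Kar} D. R. Karger. Minimum cuts in near-linear time. \emph{J. ACM} 47, 2000.
\bibitem{KKT} P. Kolman, M. Kore\v cek and H. R. Tiwary. Virtual extended formulations from efficient optimization. arXiv:2612.21167.
\bibitem{MJG} O. Meshi, T. Jaakkola and A. Globerson. Convergence rate analysis of MAP coordinate minimization algorithms. NIPS, 2012.
\bibitem{MVV} K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 1987.
\bibitem{PR} M. W. Padberg and M. R. Rao. Odd minimum cut-sets and $b$-matchings. \emph{Math. Oper. Res.} 7, 1982.
\bibitem{PS} S. Park and J. Shin. Max-product belief propagation for linear programming: applications to combinatorial optimization. arXiv:1412.4972.
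\bibitem{Rot} T. Rothvoss. The matching polytope has exponential extension complexity. STOC, 2014. arXiv:1311.2369.
\bibitem{VE} P. Ventura and F. Eisenbrand. A compact linear program for testing optimality of perfect matchings. \emph{Oper. Res. Lett.} 31, 2003.
\bibitem{WW} M. Walter and S. Weltge. Extended formulations for radial cones. arXiv:1805.10325.
\bibitem{WYM} Y. Weiss, C. Yanover and T. Meltzer. MAP estimation, linear programming and belief propagation with convex free energies. UAI, 2007.
\bibitem{Yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43, 1991.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:bp}}\label{app:bp}

The initialization and the update \eqref{eq:update} both give $\sum_{\alpha\in F_i}\lambda_{i\to\alpha}=\theta_i$. Flipping one variable changes $h_\alpha$ by at most $1$, so $|\mu_{\alpha\to i}|\le\beta\Gamma$. Since $|\theta_i|\le\beta\Gamma$, we have $|\lambda_{i\to\alpha}|\le3\beta\Gamma$ at all times.

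Let $\Psi=\sum_\alpha\log Z_\alpha$. Initially $\lambda\le0$ and $\psi_\alpha\le1$, so $Z_\alpha\le2^{|\alpha|}$ and $\Psi\le N$. Keeping only the term of $\xi^*$ in each $Z_\alpha$ shows that, at all times,
\begin{equation}\label{eq:psi}
\Psi\ge-\beta H(\xi^*)\ge-\beta\Gamma .
\end{equation}

Consider an update of $i$. Write $k=|F_i|\ge2$, and let $q_1,\dots,q_k$ be the values $p_{\alpha i}$ before the update, with $|q_1-q_2|>\eta$. Put $\ell_\alpha=\lambda_{i\to\alpha}+\mu_{\alpha\to i}$. Then $e^{\ell_\alpha}=p_{\alpha i}/(1-p_{\alpha i})$, and $Z_\alpha$ is $1+e^{\ell_\alpha}$ times a quantity independent of $\lambda_{i\to\alpha}$. The update replaces every $\ell_\alpha$, $\alpha\in F_i$, by their mean. It therefore multiplies $e^\Psi$ by
\[
\Big(\prod_{j=1}^kq_j^{1/k}+\prod_{j=1}^k(1-q_j)^{1/k}\Big)^k
\le\Big(\sqrt{q_1q_2}+\sqrt{(1-q_1)(1-q_2)}\Big)^2\le1-(q_1-q_2)^2 .
\]
The first inequality is H\"older's. For the second, write $q_j=\sin^2\varphi_j$ with $\varphi_j\in[0,\pi/2]$. The middle expression is then $\cos^2(\varphi_1-\varphi_2)$, while $q_1-q_2=\sin(\varphi_1-\varphi_2)\sin(\varphi_1+\varphi_2)$. So each update lowers $\Psi$ by at least $\eta^2$. By \eqref{eq:psi}, there are at most $(N+\beta\Gamma)/\eta^2=O(N^3\Gamma^3)$ updates.

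At termination, the definition of $b_\alpha$ gives
\[
\log Z_\alpha=\mathrm{Ent}(b_\alpha)-\beta\Gamma\,\mathbb E_{b_\alpha}[h_\alpha]+\sum_{i\in\alpha}\lambda_{i\to\alpha}p_{\alpha i},
\]
where the entropy $\mathrm{Ent}(b_\alpha)$ is at most $|\alpha|$. We have $|p_{\alpha i}-p_i|\le\eta$. Since $h_\alpha$ is convex with coefficients $\pm1$, it follows that $\mathbb E_{b_\alpha}[h_\alpha]\ge h_\alpha(p)-\eta|\alpha|$. The last sum is at most $\sum_{i\in\alpha}\lambda_{i\to\alpha}p_i+3\beta\Gamma\eta|\alpha|$. Summing over $\alpha$ yields $\Psi\le N-\beta H(p)+4\beta\Gamma\eta N$. With \eqref{eq:psi}, we obtain
\[
H(p)\le H(\xi^*)+N/\beta+4\Gamma\eta N=H(\xi^*)+\tfrac14 ,
\]
as required. \qed

\section{Proof of Corollary \ref{cor:bp}}\label{app:cor}

Consider an iteration that starts with $x\in Q$. For each $\Pi\in\mathcal D$, the matching $M^*$ crosses all covered sets, so its edges contain a path from $s(\Pi)$ to $t(\Pi)$ in $G/\Pi$. The indicators of $M^*$ and of these paths form a binary vector $\xi^*$ that satisfies \eqref{eq:flow}. Hence $H(\xi^*)\le c(M^*)\le\Gamma$, and Lemma~\ref{lem:bp} applies with $N=O(mn\log n)$ and $\Gamma\le n^{O(1)}W$. This bounds the number of updates, and it shows that
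\[
c\cdot z=c\cdot p_E+\Gamma h=H(p)\le c(M^*)+\tfrac14 .
\]
(If $\mathcal D$ is empty, then $z=0$ and the bound is trivial.)

Let $S\supseteq s(\Pi)$ be covered by $\Pi$. Add the second line of \eqref{eq:flow} for the parts in $S$ and the first line for the arcs leaving $S$. Each inequality is used at most once and the violations total at most $h$, so $p_E(\delta(S))\ge1-h$. Since $M_0$ crosses the odd set $S$, we get $z(\delta(S))\ge1$. By Lemma~\ref{lem:cover} and the first assertion of Lemma~\ref{lem:step}, the next anchor lies in $Q$. By induction, after $t$ iterations
\[
c\cdot x-c(M^*)\le(7/8)^t\,\Gamma+\tfrac14 ,
\]
which is at most $3/8$ at the end.

Now suppose that $M^*$ is unique. A $V$-join that is not a perfect matching has more than $n/2$ edges, so it costs at least $(n/2+1)\Lambda\ge c(M^*)+1$. Every perfect matching other than $M^*$ also costs at least $c(M^*)+1$. Write the final anchor as a convex combination of $V$-joins plus a vector $y\ge0$, and let $\sigma$ be the total coefficient of the joins other than $M^*$. Then $\sigma+c\cdot y\le3/8$. As $c_e\ge1$, we have $x_e\ge1-\sigma\ge5/8$ for $e\in M^*$, and $x_e\le\sigma+y_e\le3/8$ for $e\notin M^*$. So the output is $M^*$. \qed

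\section{Proofs of Claims \ref{claim:even}, \ref{claim:one} and \ref{claim:tree}}\label{app:claims}

\begin{proof}[Proof of Claim~\ref{claim:even}]
Take a Gomory--Hu tree for the capacities $x$ \cite{GH}. This is a tree on $V$ in which each edge is labelled by $d(S)$, where $S$ is one side of that edge, and in which $\kappa(u,v)$ is the smallest label on the $u$--$v$ path. The cells are thus the components left after deleting the tree edges with label below $1$. The complement of a cell $K$ is the disjoint union of the far sides of the deleted edges incident to $K$. Each such side $S$ has $d(S)<1$, so it is even because $x\in Q$. Since $n$ is even, $K$ is even.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:one}]
Suppose that a light set $S$ splits cells $K$ and $K'$ from different clusters. Some set $U$ with $d(U)<6/7$ contains a vertex of $K$ and omits a vertex of $K'$. As $d(U)<1$, the set $U$ splits no cell, so $K\subseteq U$ and $K'\cap U=\emptyset$. Then $S\cap U$ splits $K$, and $S\cup U$ splits $K'$. Submodularity of the cut function gives
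\[
2\le d(S\cap U)+d(S\cup U)\le d(S)+d(U)<\tfrac87+\tfrac67=2,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:tree}]
For each $A\in\mathcal B$, fix a light set $S_A$ with $S_A\cap C=A$. For $u,v\in V$, let $\rho(u,v)$ count the sets $S_A$ containing exactly one of $u,v$. This is a pseudometric on $V$ that extends the lengths of Step {\bf A}(i), and
\begin{equation}\label{eq:upper}
\sum_{e\in E}x_e\rho(e)=\sum_{A\in\mathcal B}d(S_A)<\tfrac87|\mathcal B| .
\end{equation}

We bound the length $\rho(T)$ by the moat argument of \cite{GW}. For $r\ge0$, let $\mathcal X_r$ be the set of components of the graph on $C$ that joins the pairs at distance at most $2r$. A minimum spanning tree has exactly $|\mathcal X_r|-1$ edges longer than $2r$, so
\[
\int_0^\infty(|\mathcal X_r|-1)\,dr=\tfrac12\rho(T).
\]
For $X\in\mathcal X_r$, let $B_r(X)=\{v\in V:\rho(v,X)\le r\}$. For fixed $r$ these balls are pairwise disjoint, and $B_r(X)\cap C=X$. If $|\mathcal X_r|\ge2$, each ball splits the cluster $C$, and so $d(B_r(X))\ge6/7$. Let $N_e(r)$ be the number of these balls crossed by the edge $e$. For every $r$ we then have
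\begin{equation}\label{eq:lower}
\tfrac67(|\mathcal X_r|-1)\le\sum_{e\in E}x_eN_e(r).
\end{equation}

Fix $e=uv$ with $a=\rho(u,C)\le b=\rho(v,C)$, and put $r^*=(a+b+\rho(e))/2$. The triangle inequality gives $r^*\ge b$. We have $N_e(r)=0$ for $r<a$, $N_e(r)=1$ for $a\le r<b$, and $N_e(r)\le2$ always. For $r\ge r^*$, the vertices of $C$ nearest to $u$ and to $v$ are within $2r$ of each other. Then $u$ and $v$ lie in the same ball, and $N_e(r)=0$. Therefore
\[
\int_0^\infty N_e(r)\,dr\le(b-a)+2(r^*-b)=\rho(e).
\]
Integrating \eqref{eq:lower} and using \eqref{eq:upper} gives $\frac37\rho(T)<\frac87|\mathcal B|$, that is, $\rho(T)<\frac83|\mathcal B|$.

Now $\rho(T)$ is the sum, over $A\in\mathcal B$, of the number of edges of $T$ crossing $A$, and each of these numbers is at least $1$. If a fraction $q$ of them are at most $2$, then $q+3(1-q)<8/3$. Hence $q>1/6$.
\end{proof}

\section{Proofs of Propositions \ref{prop:lower}, \ref{prop:tradeoff} and \ref{prop:linear}}\label{app:props}

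\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\ell=n/2$. Arrange the vertices in levels $0,\dots,\ell$, with one vertex in each of levels $0$ and $\ell$ and two in every other level. Join the two vertices of a level by an edge of weight $0$, and join consecutive levels completely by edges of weight $1$. This graph has a perfect matching. For $0\le j<\ell$, the union $S_j$ of levels $0,\dots,j$ is odd. A perfect matching crosses every $S_j$, so it costs at least $\ell$.

Fix $1\le j\le\ell-2$. Each of $S_j$ and $V\setminus S_j$ is spanned by a cycle with exactly one edge of weight $0$. Let $z$ equal $1/2$ on these two cycles and $0$ elsewhere. It satisfies the degree equations and costs $(n-2)/2=\ell-1$, hence less than $\ell$ after the perturbation. An odd set other than $S_j$ and $V\setminus S_j$ splits one of the cycles, so $z$ satisfies its inequality. Thus LP \eqref{lp:edmonds} has no integral optimum unless $\mathcal L$ contains $S_j$ or $V\setminus S_j$.

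This applies to $\ell-2$ values of $j$. All the sets $S_j$ share a vertex, and so do their complements. An iteration therefore adds at most two of the required sets, and at least $(\ell-2)/2=n/4-1$ iterations are needed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tradeoff}]
(a) The anchor $x\in P$ can be written in polynomial time as a convex combination of at most $|E|+1$ perfect matchings, by the algorithmic Carath\'eodory theorem \cite{GLS} and the separation algorithm of \cite{PR}. For each such matching $M$, take every odd set $I$ of fewer than $k$ vertices that contains no edge of $M$. Form the dipole whose parts are $I$, the set of $M$-partners of $I$, and the remaining edges of $M$. This gives $n^{O(k)}$ dipoles.

If $S$ is odd and $x(\delta(S))<k$, then some $M$ in the combination crosses $S$ in fewer than $k$ edges, and their number is odd. Taking $I$ to be their ends in $S$ shows that $S$ is covered. As in Lemma~\ref{lem:step}, the new update keeps the anchor in $P$ and gives $\Delta_{t+1}\le\Delta_t/k$. Since $k>8/7$, Lemma~\ref{lem:exact} applies after $\lceil\log_k(4n\Lambda)\rceil$ updates.

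(b) Let $x=\chi^M$, and let $X$ be the set of ends of $\lfloor k/2\rfloor$ edges of $M$. For odd $U\subseteq X$ we have $x(\delta(U))\le k/2$, so the hypothesis implies that $z(\delta(U))\ge1/2$ is valid for $R$. Also, $R$ contains every perfect matching $M'$ of $X$, completed by the edges of $M$ outside $X$. The slacks of these inequalities at these points form the matrix with entries $|M'\cap\delta(U)|-1/2$. Its non-negative rank is $2^{\Omega(|X|)}$ by \cite[Theorems 2.8 and 3.1]{BP}. By Yannakakis' factorization argument \cite{Yan}, this rank exceeds the number of inequalities in an extended formulation of $R$ by at most one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Add $M_0=\{g_1,\dots,g_{n/2}\}$ as before. In place of the random noise, add $2^{-i}$ to the weight of the $i$-th edge. Distinct edge sets then have distinct weights, and the new optimum is an old one. Let $G_j$ be induced by the ends of $g_1,\dots,g_j$, and let $M^{(j)}$ be its optimal perfect matching, with $M^{(0)}=\emptyset$. We compute $M^{(j)}$ from $M=M^{(j-1)}\cup\{g_j\}$ with one LP.

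For each $g\in M$, take the dipole whose parts are the two ends of $g$, as singletons, and the other edges of $M$. These dipoles cover every odd set of $G_j$ that $M$ crosses exactly once. Let $z$ be optimal for the resulting LP on $G_j$. As in Lemma~\ref{lem:exact}, the point $\chi^M+\varepsilon(z-\chi^M)$ is a convex combination of perfect matchings for small $\varepsilon>0$. Splitting symmetric differences into $M$-alternating cycles $Y$ gives
\[
z=\chi^M+\sum_Y\sigma_Y\big(\chi^{M\triangle Y}-\chi^M\big),\qquad\sigma_Y\ge0 .
\]
A cycle avoiding $g_j$ lies in $G_{j-1}$, so $w(M\triangle Y)>w(M)$ for such a cycle. The cycles through $g_j$ have total coefficient at most $1$, because $z_{g_j}\ge0$. Dropping the cycles that avoid $g_j$ thus leaves a convex combination of perfect matchings of $G_j$. Its cost is at most $w\cdot z\le w(M^{(j)})$, and strictly less if a positive coefficient was dropped. So none was dropped, and uniqueness of $M^{(j)}$ gives $z=\chi^{M^{(j)}}$.
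\end{proof}

\end{document}
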